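# Mixed Optimization with Optimal Dependence on the Confidence Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In mixed optimization, an average of $n$ convex $\beta$-smooth functions is minimized over a convex set using $K$ full gradients and $T$ random samples. Mahdavi, Zhang and Jin obtained error $O(\ln(K/\delta)/T)$ with probability $1-\delta$ for $K=O(\ln T)$. Accelerated variance reduction has since reached $O(1/(KT))$ in expectation. We give an algorithm that, when a minimizer has norm at most $R$ and $K$ exceeds a constant multiple of $\ln\ln T$, has error

$$O\!\left(\frac{\beta R^2}{K^2}\min\Big\{1,\frac{K+\ln(1/\delta)}{T}\Big\}\right)$$

with probability $1-\delta$. Thus the best known expected rate holds with failure probability $e^{-K}$. For $\delta\le1/4$, $n\ge T/K$ and large dimension, we prove a matching lower bound for all randomized algorithms that evaluate $K$ full gradients and $O(T)$ component gradients at feasible points.

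## 1 Introduction

Training a model by empirical risk minimization leads to the problem

$$\min_{w\in\mathcal W}\ \mathcal G(w):=\frac1n\sum_{i=1}^n g_i(w),\tag{1}$$

where $\mathcal W$ is convex and each loss $g_i$ is convex and $\beta$-smooth. A gradient of $\mathcal G$ is expensive, while a gradient of one loss is cheap but noisy. Mahdavi, Zhang and Jin [1] proposed to count the two resources separately. Their MixedGrad algorithm uses $K=O(\ln T)$ full gradients and $T$ samples. With the confidence factor written out, its error is $O(\beta R^2\ln(K/\delta)/T)$ with probability $1-\delta$. They asked whether the same budget allows a better rate.

In expectation it does. The VRADA method of Song, Jiang and Ma [2], run with epochs of length $T/K$, has expected error $O(\beta R^2/(KT))$ when $\ln\ln T\lesssim K\le T$. The usual conversions to high probability are costly, however. Markov's inequality loses a factor $1/\delta$. Dividing the budget among independent runs loses $\ln^2(1/\delta)$, and it requires more full gradients and a way to recognize a good run.

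We show that there need be no loss at all for $\delta\ge e^{-K}$, and we determine the loss for smaller $\delta$. Table 1 compares the bounds. For $K=\Theta(\ln T)$ and $\delta=1/\mathrm{poly}(T)$, the error falls from the $O(\ln T/T)$ of [1] to $O(1/(T\ln T))$.

**Table 1.** Error at confidence $1-\delta$, in units of $\beta R^2$ and up to constants, when $K+\ln(1/\delta)\le T$ and $\delta\le1/4$.

| Method | Error | Requirement |
|---|---|---|
| MixedGrad [1] | $\ln(K/\delta)/T$ | $K\asymp\ln T$ |
| VRADA [2], Markov's inequality | $1/(\delta KT)$ | $K\gtrsim\ln\ln T$ |
| VRADA [2], best of several runs | $\ln^2(1/\delta)/(KT)$ | $K\gtrsim\ln(1/\delta)\ln\ln T$, values of $\mathcal G$ |
| **Theorem 1** | $(K+\ln(1/\delta))/(K^2T)$ | $K\gtrsim\ln\ln T$ |
| **Lower bound, Theorem 2(a)** | $(K+\ln(1/\delta))/(K^2T)$ | $O(T)$ component evaluations, feasible queries, $n\ge T/K$, large dimension |

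The algorithm uses each full gradient to test the epoch that precedes it, and discards the epochs that fail. It tolerates failure in a constant fraction of the epochs, which is why $\ln(1/\delta)$ is added to $K$ instead of multiplying it. The main difficulty is to pass the test with only $O(1)$ epochs per accelerated step on average. A logarithmic overhead per step would consume the entire budget of [1].

## 2 More Related Work

**Variance reduction.** Correcting stochastic gradients by an occasional full gradient goes back to [1, 4, 5], and was accelerated in [6, 7, 2]. The idea of a warm-up of $O(\ln\ln T)$ epochs is from [2]. Our gradient estimator is the recursive SARAH estimator [8] with clipped increments. Jin et al. [9] reuse sampled functions in strongly convex problems. This saves distinct samples rather than gradient evaluations, and their bounds contain polylogarithmic factors.

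**Accelerated proximal methods.** Our outer loop and its potential function are those of Güler [10] and Monteiro and Svaiter [11]. Catalyst and APPA [12, 13] solve each proximal subproblem to high accuracy, at a logarithmic cost. RECAPP [14] removes this cost, with guarantees in expectation. We instead follow the proximal point as its center moves, and bound the total curvature met along the way.

**High-probability bounds.** Clipping is a standard route to high confidence in stochastic optimization [15, 16], and a general boosting scheme appears in [17]. Concentration of recursive estimators is studied in [18, 19]. We know of no earlier result with the trade-off of Theorem 1.

**Lower bounds.** We use Nesterov's chain [20] with the random rotation and flat regions of Woodworth and Srebro [3]. For constant $\delta$, our lower bound is essentially theirs. The addition here is the dependence on $\delta$.

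## 3 Preliminaries

The set $\mathcal W\subseteq\mathbb R^d$ is closed and convex and contains $0$. We write $\Pi$ for the projection onto $\mathcal W$ and $N_{\mathcal W}$ for its normal cone. Problem (1) has a solution $w_*$ with $\|w_*\|\le R$ and value $\mathcal G_*$. The *full oracle* returns $\nabla\mathcal G(w)$. The *stochastic oracle* returns $g_i$ for an independent uniform index $i$.

For the upper bound we assume only that the $g_i$ are differentiable and that

$$\frac1n\sum_{i=1}^n\|\nabla g_i(x)-\nabla g_i(y)\|^2\le\beta\langle\nabla\mathcal G(x)-\nabla\mathcal G(y),x-y\rangle\qquad\text{for all }x,y\in\mathbb R^d.\tag{2}$$

This holds when every $g_i$ is convex and $\beta$-smooth [20]. It also allows individual losses that are nonconvex or much less smooth. By Jensen's inequality, (2) implies that $\mathcal G$ is convex and $\beta$-smooth and that $I-\nabla\mathcal G/\beta$ is nonexpansive.

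For $\gamma>0$, define the scaled Moreau envelope

$$f(y)=\min_{w\in\mathcal W}\Big\{\gamma(\mathcal G(w)-\mathcal G_*)+\tfrac12\|w-y\|^2\Big\}.$$

Let $P(y)$ be the minimizer and put $h(y)=y-P(y)$. We use the following standard facts [21]. The function $f$ is convex with $\nabla f=h$, the map $P$ is nonexpansive with $P(w_*)=w_*$, and

$$\|h(a)-h(b)\|^2\le\langle h(a)-h(b),a-b\rangle.\tag{3}$$

In particular, $h$ is 1-Lipschitz. For every vector $\Delta$ and scalar $\sigma\ge1$,

$$\langle h(a)-h(b),\Delta\rangle\le\tfrac14\|b-a-\sigma\Delta\|^2.\tag{4}$$

Indeed, with $H=h(b)-h(a)$ and $o=b-a-\sigma\Delta$, inequality (3) gives $-\sigma\langle H,\Delta\rangle\le\langle H,o\rangle-\|H\|^2\le\|o\|^2/4$.

We measure the curvature around the segment from $p$ to $q=p+\Delta$ by

$$\Gamma(p,q)=\langle h(q+\Delta)-h(p-\Delta),\Delta\rangle\in[0,\,3\|\Delta\|^2].\tag{5}$$

A *state* is a pair $(x,\omega)$ with $x\in\mathcal W$ and $\omega\in\nabla\mathcal G(x)+N_{\mathcal W}(x)$, stored together with $\nabla\mathcal G(x)$. Its *position* is $y=x+\gamma\omega$. By the optimality condition, $P(y)=x$ and $h(y)=\gamma\omega$. A state therefore gives the exact gradient of $f$ at its position.

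## 4 Mixed Gradient Descent with Verified Epochs

We describe the algorithm for $\beta=1$. The general case follows by dividing all losses by $\beta$. Given integers $K,T\ge1$ and $\delta\in(0,1)$, set

$$\theta=\min\Big\{1,\frac{K+\ln(1/\delta)}T\Big\},\quad\bar\gamma=\frac{2^{-17}}{\theta},\quad\lambda=8\Big(1+\frac{\ln(1/\delta)}K\Big),\quad m=\Big\lfloor\frac TK\Big\rfloor,\quad N=\lfloor c_0K\rfloor.$$

The universal constant $c_0$ is fixed in Section 5. Let $\operatorname{clip}_\tau$ denote projection onto the ball of radius $\tau$ about $0$.

An epoch tries to bring the position within $\varepsilon$ of a target $q$. It slides the proximal center toward $q$ in $m$ equal steps and tracks the proximal point using samples.

> **Epoch$(q,\varepsilon)$**, from a state $(x,\omega)$ with position $y$
>
> 1. Set $u=(q-y)/m$, $\Lambda=144\gamma\lambda$, $\tau=\varepsilon/(24\lambda)$, $w_0=x$ and $v_0=\gamma\nabla\mathcal G(x)$.
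> 2. For $t=1,\dots,m$, compute
> $$\tilde w_t=\frac{\Lambda(w_{t-1}+u)+y+tu-v_{t-1}}{\Lambda+1},\qquad w_t=\Pi(\tilde w_t),\qquad\nu_t=(\Lambda+1)(\tilde w_t-w_t),$$
> then sample $g_{i_t}$ and set
> $$v_t=v_{t-1}+\operatorname{clip}_\tau\big(\gamma\nabla g_{i_t}(w_t)-\gamma\nabla g_{i_t}(w_{t-1})\big).$$
> 3. Call the full oracle and form the state $(w_m,\nabla\mathcal G(w_m)+\nu_m/\gamma)$. If its position is within $\varepsilon$ of $q$, *accept* it. Otherwise *reject* it and keep the old state.

Step 3 does produce a state, because $\nu_m\in N_{\mathcal W}(w_m)$. After a rejection we bisect.

> **Cross$(p,q,\varepsilon)$.** Run Epoch$(q,\varepsilon)$. If it rejects, run Cross$(p,\frac{p+q}2,\varepsilon)$ and then Cross$(\frac{p+q}2,q,\varepsilon)$.
>
> **Move$(q,\varepsilon)$.** Run Cross$(y,q,\varepsilon)$, where $y$ is the current position.

By induction, each call Cross$(p,q,\varepsilon)$ starts within $\varepsilon$ of $p$ and, if it returns, ends within $\varepsilon$ of $q$.

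> **Algorithm 1**
>
> 0. If $N=0$ or $\bar\gamma<1$, return the result of $K$ accelerated projected gradient steps from $0$.
> 1. *Initialization.* Set $x=\Pi(-\nabla\mathcal G(0))$ and $\omega=\nabla\mathcal G(x)-\nabla\mathcal G(0)-x$.
> 2. *Warm-up.* For $j=1,\dots,N$, set $\gamma=\gamma_j:=\bar\gamma^{\,1-(2/3)^j}$ and run Move$(0,R)$. Changing $\gamma$ keeps the state but changes its position.
> 3. *Acceleration.* Keep $\gamma=\gamma_N$. Call the current state $(x_0,\omega_0)$ and set $z_0=0$. For $k=1,\dots,N$:
>    - set $\alpha_k=2/(k+1)$, $q_k=(1-\alpha_k)x_{k-1}+\alpha_kz_{k-1}$ and $\varepsilon_k=R/(k\sqrt N)$;
>    - run Move$(q_k,\varepsilon_k)$ and call the new state $(x_k,\omega_k)$;
>    - set $z_k=z_{k-1}-\frac k2\gamma\omega_k$.
> 4. Return $x_N$.
>
> If more than $K-2$ epochs would be needed in total, stop and report failure.

**Theorem 1.** *There is a universal constant $C$ such that the following holds in the setting of Section 3, under (2). Given $\beta,R,K,T,\delta$, Algorithm 1 uses at most $K$ full gradients and $T$ samples. It evaluates two gradients per sample, and all its evaluations are in $\mathcal W$. It reports failure with probability at most $\delta$. Whenever it does not report failure, its output $\hat w\in\mathcal W$ satisfies*

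$$\mathcal G(\hat w)-\mathcal G_*\le\frac{C\beta R^2}{K^2}\,\theta^{\,1-(2/3)^{N}}.\tag{6}$$

*In particular, if $K\ge C\ln\ln(16/\theta)$, for which $K\ge C\ln\ln(16T)$ suffices, then with probability at least $1-\delta$,*

$$\mathcal G(\hat w)-\mathcal G_*\le\frac{3C\beta R^2}{K^2}\min\Big\{1,\frac{K+\ln(1/\delta)}T\Big\}.\tag{7}$$

The next theorem shows that (7) cannot be improved, even if the algorithm chooses the indices and sees function values.

**Theorem 2.** *Let $K\ge0$, $T,n\ge1$ and $0<\delta\le1/4$, and let $\mathcal W$ be the ball of radius $R$. Consider a randomized algorithm whose queries and output lie in $\mathcal W$ and which evaluates $(\mathcal G,\nabla\mathcal G)$ at most $K$ times. In each case below, in every sufficiently large dimension, there are convex $\beta$-smooth $g_1,\dots,g_n$ for which the stated inequality holds with probability greater than $\delta$.*

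*(a) Suppose the algorithm also makes at most $T$ evaluations of $(g_i,\nabla g_i)$, at adaptively chosen indices and points. Then, with $\tilde K=K+T/n+1$,*

$$\mathcal G(\hat w)-\mathcal G_*\ge10^{-5}\,\frac{\beta R^2}{\tilde K^2}\min\Big\{1,\frac{\tilde K+\ln(1/\delta)}T\Big\}.$$

*(b) Suppose instead that it has unlimited access to $T$ independently sampled functions, and that $n\ge6T$. Then*

$$\mathcal G(\hat w)-\mathcal G_*\ge10^{-3}\,\frac{\beta R^2}{(K+1)^2}\min\Big\{1,\frac{\ln(1/\delta)}T\Big\}.$$

For $K\ge1$ and $n\ge T/K$ we have $K\le\tilde K\le3K$, so part (a) matches (7). Part (b) shows that the confidence term is necessary even when samples can be reused for free. In that model it matches (7) for $\delta\le e^{-K}$.

Charging $n$ component gradients for each full gradient gives the high-probability complexity of ordinary finite-sum minimization.

**Corollary 1.** *Let $n\ge16$, $\delta\le1/4$ and $M:=\beta R^2/\epsilon\ge C'n(\ln\ln n)^2$, where $C'$ is a large universal constant. Consider convex $\beta$-smooth losses in arbitrary dimension, with queries in $\mathcal W$. The worst-case number of component gradients needed to reach error $\epsilon$ with probability $1-\delta$ is*

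$$\Theta\Big(\min\Big\{n\sqrt M,\ \sqrt{nM}+\big(n^2M\ln(1/\delta)\big)^{1/3}\Big\}\Big).$$

## 5 Convergence Analysis

Until Section 5.3 we take $\beta=1$. All constants in $O(\cdot)$ are universal, and for vectors the notation bounds the norm.

We call Cross$(p,q,\varepsilon)$ *easy* if $\gamma\,\Gamma(p,q)\le\bar\gamma\varepsilon^2$, and *hard* otherwise. The algorithm does not need to know which calls are easy. The analysis rests on three statements: easy calls rarely reject, a completed run is accurate, and few calls are hard.

**Theorem 3.** *Suppose that $\lambda\ge1$, $\gamma\le\bar\gamma\le m/(2^{13}\lambda)$ and $\gamma\,\Gamma(p,q)\le\bar\gamma\varepsilon^2$. From any state whose position is within $\varepsilon$ of $p$, Epoch$(q,\varepsilon)$ rejects with probability at most $e^{-\lambda}$.*

In the acceleration phase, write $h_k=\gamma\omega_k$, $y_k=x_k+h_k$ and $F_k=\gamma(\mathcal G(x_k)-\mathcal G_*)$.

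**Lemma 1.** *Suppose the acceleration phase is carried out with any states satisfying $\|y_k-q_k\|\le\varepsilon_k$. Then, for $1\le k\le N$,*

$$F_k\le\frac{4R^2}{k^2},\qquad\|z_k-w_*\|\le\sqrt2R,\qquad\sum_{j=1}^Nj^2\|h_j\|^2\le16R^2.$$

**Lemma 2.** *There is a universal constant $C_1$ such that every run of Algorithm 1, completed or not, makes at most $C_1N$ hard calls.*

**Proof of Theorem 1.** Set $c_0=1/(8(1+C_1))$. After $K$ steps, the accelerated projected gradient method has error at most $2R^2/(K+1)^2$ [22]. This gives (6) when $N=0$ or $\theta>2^{-17}$.

Otherwise $K\ge8$ and $\theta<1$. Hence $m\ge T/(2K)$ and $m/(2^{13}\lambda)\ge\bar\gamma$. Also $\gamma_j\le\bar\gamma$ for all $j$, so Theorem 3 applies to every easy call. The initialization uses two full gradients, and each epoch uses one full gradient and $m$ samples. Both budgets are therefore respected.

Let $Q=K-2\ge K/2$. There are $2N$ moves, and each rejection creates two further calls of Cross. A run that reports failure thus has at least $Q/2-N$ rejections among its $Q$ epochs. By Lemma 2, at least $Q/2-(1+C_1)N\ge Q/4$ of them belong to easy calls.

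Whether a call is easy is determined before its samples are drawn. By Theorem 3 and successive conditioning, any fixed set of $\lceil Q/4\rceil$ epoch numbers consists entirely of such rejections with probability at most $e^{-\lambda Q/4}$. The failure probability is therefore at most

$$2^Qe^{-\lambda Q/4}\le2^Qe^{-2Q-\ln(1/\delta)}\le\delta.$$

If the run completes, Lemma 1 gives

$$\mathcal G(x_N)-\mathcal G_*\le\frac{4R^2}{\gamma_NN^2}\le\frac{2^{19}R^2}{N^2}\,\theta^{1-(2/3)^N}.$$

Since $N\ge c_0K/2$, this proves (6). If $K\ge C\ln\ln(16/\theta)$ with $C$ large, then $(2/3)^N\ln(1/\theta)\le1$, which proves (7). ∎

### 5.1 Proof of Theorem 3

Let $\nu_0=\gamma(\omega-\nabla\mathcal G(x))$, so that $\nu_t\in N_{\mathcal W}(w_t)$ for all $t\ge0$. Define

$$\hat h_t=\gamma\nabla\mathcal G(w_t)+\nu_t,\qquad e_t=w_t+\hat h_t-(y+tu),\qquad\xi_t=v_t-\gamma\nabla\mathcal G(w_t).$$

Then $\hat h_t=h(y+tu+e_t)$ and $e_0=\xi_0=0$. The epoch accepts exactly when $\|e_m\|\le\varepsilon$. We first bound the curvature that the epoch meets.

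**Lemma 3.** *For $0\le t\le m$,*

$$I_t:=\langle\hat h_t-\hat h_0,\,q-y\rangle\le2\Gamma(p,q)+4\varepsilon^2+\tfrac32\|e_t\|^2.$$

*Proof.* We may assume $I_t\ge0$. Put $\Delta=q-p$, $o=y-p$, $s=t/m$ and $H=\hat h_t-\hat h_0$. Then $\hat h_t=h(y')$ for $y'=p+s\Delta+(1-s)o+e_t$. Applying (4) with $\sigma=2-s$ and with $\sigma=1$ gives

$$\langle h(y')-h(q+\Delta),\Delta\rangle\le\tfrac12(\varepsilon^2+\|e_t\|^2),\qquad\langle h(p-\Delta)-h(y),\Delta\rangle\le\tfrac14\varepsilon^2.$$

Hence $\langle H,\Delta\rangle\le\Gamma(p,q)+\frac34\varepsilon^2+\frac12\|e_t\|^2$. By (3), $\|H\|^2\le sI_t+\langle H,e_t\rangle$, so $\|H\|^2\le2I_t+\|e_t\|^2$. Therefore

$$I_t=\langle H,\Delta\rangle-\langle H,o\rangle\le\langle H,\Delta\rangle+\tfrac14\|H\|^2+\varepsilon^2\le\Gamma(p,q)+\tfrac74\varepsilon^2+\tfrac34\|e_t\|^2+\tfrac12I_t.$$

Rearranging proves the lemma. ∎

**A pathwise inequality.** For $t\ge1$, define

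$$d_t=w_t-w_{t-1},\qquad D_t=\gamma\nabla\mathcal G(w_t)-\gamma\nabla\mathcal G(w_{t-1}),\qquad\sigma_t^2=\gamma\langle D_t,d_t\rangle,$$

$$c_t=v_t-v_{t-1},\qquad\zeta_t=c_t-D_t=\xi_t-\xi_{t-1}.$$

Let $Z_t$ be the vector that is clipped to give $c_t$, and let $\mathbb E_t$ denote expectation conditional on $i_1,\dots,i_{t-1}$. By (2),

$$\mathbb E_tZ_t=D_t,\qquad\|D_t\|^2\le\mathbb E_t\|Z_t\|^2\le\sigma_t^2.\tag{8}$$

The update of $w_t$ says that

$$\rho_t:=v_{t-1}+\nu_t+w_t-(y+tu)=\Lambda(u-d_t).$$

Put $b_t=\rho_t+D_t=e_t+\xi_{t-1}$, with the conventions $b_0=\zeta_0=\xi_{-1}=0$. For every $t\ge1$,

$$b_{t-1}+\zeta_{t-1}=v_{t-1}+\nu_{t-1}+w_{t-1}-(y+(t-1)u),$$

and so $\rho_t-(b_{t-1}+\zeta_{t-1})=\nu_t-\nu_{t-1}-\rho_t/\Lambda$. The normal cone is monotone, which means $\langle\nu_t-\nu_{t-1},d_t\rangle\ge0$. Using $\|a\|^2-\|b\|^2\le2\langle a,a-b\rangle$, we obtain

$$\|\rho_t\|^2-\|b_{t-1}+\zeta_{t-1}\|^2\le2\langle\rho_t,\nu_t-\nu_{t-1}\rangle\le2\Lambda\langle u,\nu_t-\nu_{t-1}\rangle.$$

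Moreover, $\langle\rho_t,D_t\rangle=\Lambda\langle u,D_t\rangle-144\lambda\sigma_t^2$. Expanding $\|\rho_t+D_t\|^2$ and using (8) gives

$$\|b_t\|^2\le\|b_{t-1}+\zeta_{t-1}\|^2+2\Lambda\langle u,\hat h_t-\hat h_{t-1}\rangle-144\lambda\sigma_t^2.$$

Now define

$$E_t=\|b_t\|^2+\|\xi_{t-1}\|^2,\qquad a_t=b_t+\xi_{t-1},\qquad X_t=2\langle a_t,\zeta_t\rangle+2\|\zeta_t\|^2-144\lambda\sigma_t^2.$$

Both $\|a_t\|^2$ and $\|e_t\|^2$ are at most $2E_t$. Add the identity $\|\xi_{t-1}\|^2=\|\xi_{t-2}+\zeta_{t-1}\|^2$ to the last inequality, sum over the steps, and drop the final term $-144\lambda\sigma_t^2$. This yields

$$E_t\le\frac{2\Lambda}mI_t+\sum_{j=1}^{t-1}X_j.$$

The hypotheses give $\Lambda/m\le\gamma/(50\bar\gamma)\le1/50$ and $(\Lambda/m)\Gamma(p,q)\le\varepsilon^2/50$. By Lemma 3, the first term on the right is at most $(12\varepsilon^2+6E_t)/50$. Thus

$$0.88\,E_t\le0.24\,\varepsilon^2+\sum_{j=1}^{t-1}X_j.\tag{9}$$

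**Concentration.** The quantities $E_t,a_t,D_t,\sigma_t$ are determined before $i_t$ is drawn. Suppose $E_t\le\varepsilon^2/2$, so that $\|a_t\|\le\varepsilon$. Let

$$Y=2\langle a_t,c_t\rangle+4\|c_t\|^2,\qquad\eta=\frac1{3\varepsilon\tau}=\frac{8\lambda}{\varepsilon^2}.$$

Then $X_t\le Y-2\langle a_t,D_t\rangle+(4-144\lambda)\sigma_t^2$ and $|Y|\le3\varepsilon\|c_t\|\le1/\eta$. The bias caused by clipping satisfies

$$\|\mathbb E_tc_t-D_t\|\le\mathbb E_t(\|Z_t\|-\tau)_+\le\frac{\sigma_t^2}{4\tau}=\frac{6\lambda\sigma_t^2}{\varepsilon}.$$

Consequently,

$$\mathbb E_tY\le2\langle a_t,D_t\rangle+(12\lambda+4)\sigma_t^2,\qquad\eta\,\mathbb E_tY^2\le72\lambda\sigma_t^2.$$

Since $e^s\le1+s+s^2$ for $|s|\le1$, it follows that

$$\mathbb E_te^{\eta X_t}\le\exp\big(\eta\sigma_t^2(84\lambda+8-144\lambda)\big)\le1.$$

Let $S_t=\sum_{j=1}^tX_j\mathbf 1\{E_j\le\varepsilon^2/2\}$. We have shown that $e^{\eta S_t}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $S_t\le\varepsilon^2/8$ for all $t$, except with probability $e^{-\eta\varepsilon^2/8}=e^{-\lambda}$.

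On this event, induction on $t$ in (9) gives $E_t\le(0.365/0.88)\varepsilon^2<\varepsilon^2/2$ for every $t\le m$. Hence $\|e_m\|\le\varepsilon$ and the epoch accepts. ∎

### 5.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $A_k=k(k+1)/4$ and $\Phi_k=A_kF_k+\frac12\|z_k-w_*\|^2$. Since $(x_k,\omega_k)$ is a state, convexity gives

$$F_k-F_{k-1}\le\langle h_k,x_k-x_{k-1}\rangle,\qquad F_k\le\langle h_k,x_k-w_*\rangle.$$

Multiply these by $A_{k-1}$ and $k/2$ respectively, add them, and expand $\|z_k-w_*\|^2$. As $A_kq_k=A_{k-1}x_{k-1}+\frac k2z_{k-1}$ and $x_k=y_k-h_k$, we get

$$\begin{aligned}\Phi_k-\Phi_{k-1}&\le A_k\langle h_k,x_k-q_k\rangle+\tfrac{k^2}8\|h_k\|^2\\&\le A_k\big(\langle h_k,y_k-q_k\rangle-\tfrac12\|h_k\|^2\big)\le A_k\big(\varepsilon_k^2-\tfrac14\|h_k\|^2\big).\end{aligned}$$

Now $\Phi_0\le R^2/2$ and $A_k\varepsilon_k^2\le R^2/(2N)$. Hence $\Phi_k+\frac14\sum_{j=1}^kA_j\|h_j\|^2\le R^2$, which implies all three claims. ∎

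**Proof of Lemma 2.** *Step 1: one move.* Consider a move from $p$ to $q=p+\Delta$ with tolerance $\varepsilon$, and let $\varphi(s)=f(p+s\Delta)$. The calls of Cross correspond to distinct dyadic intervals $[a,a+l]\subseteq[0,1]$. The curvature (5) of such a call is $l\,(\varphi'(a+2l)-\varphi'(a-l))$.

For fixed $l$, the intervals $(a-l,a+2l)$ lie in $[-1,2]$ and cover each point at most three times. Since $\varphi'$ is nondecreasing, the curvatures at length $l$ sum to at most $3l\,\Gamma(p,q)$. Summing over $l=1,\frac12,\frac14,\dots$ shows that

$$\#\{\text{hard calls in the move}\}\le\frac{6\gamma\,\Gamma(p,q)}{\bar\gamma\varepsilon^2}.\tag{10}$$

*Step 2: the warm-up.* Put $\gamma_0=1$. We claim that $\|x\|\le3R$ and $\gamma_j\|\omega\|\le2R$ after stage $j$. For $j=0$, nonexpansiveness of $\Pi$ and $I-\nabla\mathcal G$ gives $\|x-w_*\|\le R$ and $\|\omega\|\le\|x\|\le2R$. For $j\ge1$, the position satisfies $\|y-w_*\|\le2R$. So $\|P(y)-w_*\|\le2R$ and $\|h(y)\|\le2R$, which proves the claim.

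Stage $j$ therefore starts from a position of norm at most $5R\gamma_j/\gamma_{j-1}$. By (5), (10) and the identity $\gamma_j^3/\gamma_{j-1}^2=\bar\gamma$, it makes at most $450$ hard calls.

*Step 3: the accelerated path is nearly straight.* If the run stops during the acceleration phase, complete it for the analysis by taking $y_k=q_k$ and $x_k=P(y_k)$ in all unfinished steps. This does not change the segment of any move already started, and Lemma 1 applies.

Let $\mu_k=\|h_k\|+\varepsilon_k+R/k^2$ for $1\le k\le N$. Both $y_k$ and $q_k$ lie within $\mu_k$ of $x_k$. By Lemma 1,

$$\sum_{k=1}^Nk^2\mu_k^2=O(R^2),\qquad0\le f_k:=f(y_k)=F_k+\tfrac12\|h_k\|^2\le\frac{12R^2}{k^2}.\tag{11}$$

Since $P$ is nonexpansive and $\varepsilon_k\le\alpha_kR$,

$$\|x_k-w_*\|\le(1-\alpha_k)\|x_{k-1}-w_*\|+\alpha_k(\sqrt2+1)R.$$

Thus $\|x_k-w_*\|\le3R$, and $r_k:=z_k-x_k$ has norm at most $5R$ for all $k\ge0$. The updates give

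$$x_k-x_{k-1}=\alpha_kr_{k-1}+O(\mu_k),\qquad r_k-r_{k-1}=-\tfrac k2h_k-(x_k-x_{k-1})=O(k\mu_k).$$

For $1\le k<N$ it follows that

$$\begin{aligned}x_{k+1}-2x_k+x_{k-1}&=\alpha_{k+1}(r_k-r_{k-1})+(\alpha_{k+1}-\alpha_k)r_{k-1}+O(\mu_k+\mu_{k+1})\\&=O(\mu_k+\mu_{k+1}).\end{aligned}\tag{12}$$

*Step 4: the total curvature.* For $0\le k<N$, let $\Delta_k=q_{k+1}-y_k$ and $\Gamma_k=\Gamma(y_k,q_{k+1})$. We show that

$$\sum_{k=0}^{N-1}(k+1)^2\Gamma_k=O(R^2).\tag{13}$$

We have $\Delta_k=\alpha_{k+1}r_k-h_k=O(R/(k+1))$. By (5), each single term of (13) is therefore $O(R^2)$. This handles the at most six indices outside the range $4\le k\le N-3$.

For $k$ in this range, let $\varphi(s)=f(y_k+s\Delta_k)$. By convexity,

$$\Gamma_k\le\varphi'(2)-\varphi'(-2)\le\varphi(3)-\varphi(2)+\varphi(-3)-\varphi(-2)\le\varphi(3)+\varphi(-3)-2\varphi(0).$$

Put $\bar\mu_k=\sum_{|j-k|\le3}\mu_j$. Since $\Delta_k=x_{k+1}-x_k+O(\bar\mu_k)$, equation (12) gives $y_k\pm3\Delta_k=y_{k\pm3}+O(\bar\mu_k)$. The function $f$ is 1-smooth and $\|\nabla f(y_{k\pm3})\|\le\bar\mu_k$. Hence

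$$\Gamma_k\le f_{k+3}+f_{k-3}-2f_k+O(\bar\mu_k^2).$$

Multiply by $(k+1)^2$ and sum over $4\le k\le N-3$. By (11), the error terms total $O(R^2)$. For $7\le j\le N-6$, the coefficient of $f_j$ is

$$(j-2)^2+(j+4)^2-2(j+1)^2=18.$$

The at most twelve other indices $j\in[1,N]$ have coefficients $O(j^2)$. Since $0\le f_j\le12R^2/j^2$, the whole sum is $O(R^2)$. This proves (13).

By (10) and (13), the acceleration phase makes at most $\sum_k6\Gamma_k/\varepsilon_{k+1}^2=O(N)$ hard calls. The warm-up adds at most $450N$. ∎

### 5.3 Proofs of Theorem 2 and Corollary 1

**The instance.** Fix integers $L\ge1$ and $1\le r\le n$, and put $\pi=r/n$. Let $v_1,\dots,v_L$ be a uniformly random orthonormal system in $\mathbb R^d$. Let $S_1,\dots,S_L$ be uniform $r$-subsets of $\{1,\dots,n\}$, independent of each other and of the $v_j$. Set

$$\chi_0\equiv\frac R{\sqrt L},\qquad\chi_j(w)=\langle v_j,w\rangle,\qquad b=\frac{\chi_0}{6L},\qquad\psi(s)=\tfrac12(|s|-2b)_+^2,$$

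$$g_i(w)=\frac\beta4\sum_{j=1}^L\mathbf 1\{i\in S_j\}\,\psi\big(\chi_{j-1}(w)-\chi_j(w)\big).$$

We call the $j$-th summand *link $j$*. The function $\psi$ is convex and 1-smooth, and the difference operator has norm at most $2$. So each $g_i$ is convex and $\beta$-smooth.

The point $\chi_0\sum_jv_j$ has norm $R$ and gives $\mathcal G_*=0$. If $|\chi_L(w)|\le b$, Jensen's inequality gives

$$\mathcal G(w)\ge\frac{\beta\pi L}4\,\psi\Big(\frac{\chi_0-b}L\Big)\ge\frac{\beta\pi R^2}{32L^2}.\tag{14}$$

**An idealized run.** Keep a counter $J$, initially $0$. While $J<L$, increase it by one at each full query and at each component query with $i\in S_{J+1}$. After this update, answer the query using only links $1,\dots,J$.

Fix the sets $S_j$ and the random seed of the algorithm. The event that the counter equals $J$ just before a given query depends only on $v_1,\dots,v_J$. On that event, so does the query point $w$. Given these vectors, each $v_j$ with $j>J$ is uniform on the unit sphere of their orthogonal complement. Chebyshev's inequality therefore bounds the probability of $|\chi_j(w)|>b$ by $R^2/((d-L)b^2)$. The same holds for the output.

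For large $d$, a union bound shows that, except with probability less than $\delta$, every query and the output satisfy $|\chi_j|\le b$ for all $j$ above the current counter. In that case, a query made at counter value $J$ sees zero value and zero gradient from links $J+2,\dots,L$. The idealized run then coincides with the true one.

It thus suffices to show that the idealized run ends with $J<L$ with probability at least $2\delta$. Then (14) holds at the output with probability greater than $\delta$, and by averaging the same is true for some fixed instance.

**Proof of (a).** Call a component query *early* if fewer than $n/2$ component queries precede it at the same counter value. Given the history, $S_{J+1}$ is uniform among the $r$-subsets that avoid the indices already tried at this counter value. An early query therefore increases the counter with conditional probability at most $2\pi$.

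Let $H$ be the number of increases caused by early queries. The other component queries cause at most $2T/n$ increases, so the final counter is at most $2\tilde K+H$. Take $L=\lfloor10\tilde K\rfloor+1\le11\tilde K$. Either of the following choices gives $\Pr(H\le8\tilde K)\ge2\delta$.

1. Take $r=\min\{n,\lceil n\tilde K/T\rceil\}$. Since $n\tilde K/T\ge1$, we have $\min\{1,\tilde K/T\}\le\pi\le2\tilde K/T$. Hence $\mathbb EH\le4\tilde K$, and $\Pr(H\le8\tilde K)\ge1/2\ge2\delta$.
2. Let $\pi_*=\min\{1/4,\ln(1/\delta)/(6T)\}$. If $n\pi_*\ge1$, take $r=\lfloor n\pi_*\rfloor$. Then $\pi_*/2\le\pi\le\pi_*$, and
$$\Pr(H=0)\ge(1-2\pi)^T\ge e^{-3\pi T}\ge\sqrt\delta\ge2\delta.$$

If $n\pi_*<1$, the first choice already has $\pi\ge1/n>\pi_*$. The better available choice therefore satisfies

$$\pi\ge\frac1{24}\min\Big\{1,\frac{\tilde K+\ln(1/\delta)}T\Big\}.$$

Substituting in (14) proves (a), because $24\cdot32\cdot121<10^5$.

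**Proof of (b).** Now $n\pi_*\ge1$. Take $r=\lfloor n\pi_*\rfloor$, $L=K+1$ and $S_j=\{1,\dots,r\}$ for all $j$. With probability $(1-\pi)^T\ge2\delta$, independently of the $v_j$, all $T$ sampled indices exceed $r$. The sampled functions are then identically zero, only full queries increase the counter, and $J\le K<L$. The argument above applies, and (14) with $\pi\ge\frac1{12}\min\{1,\ln(1/\delta)/T\}$ proves (b). ∎

**Proof of Corollary 1.** Let $B$ be the expression inside $\Theta(\cdot)$, and note that $B\ge\sqrt{nM}\ge\sqrt{C'}\,n\ln\ln n$.

For the upper bound, take $T=nK$, so that $\theta\ge1/n$ and the total cost is at most $3nK$. Let $K$ be a large constant multiple of $B/n$, rounded up. Then (7) applies and gives error

$$O\Big(\beta R^2\min\Big\{\frac1{K^2},\ \frac1{nK^2}+\frac{\ln(1/\delta)}{nK^3}\Big\}\Big)\le\epsilon.$$

For the lower bound, suppose $Q$ evaluations suffice. Apply Theorem 2(a) with $K=0$ and $T=\max\{Q,n\}$. Since $T/n\le\tilde K\le2T/n$,

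$$\frac1M=\Omega\Big(\frac{n^2}{T^2}\min\Big\{1,\ \frac1n+\frac{\ln(1/\delta)}T\Big\}\Big).$$

Hence $T=\Omega(B)$. For large $C'$ this forces $T>n$, so $Q=T=\Omega(B)$. ∎

## 6 Conclusions and Open Questions

We have determined, up to constants, the high-probability error of mixed optimization when component gradient evaluations are counted, the dimension is unrestricted, $n\ge T/K$ and $K\gtrsim\ln\ln T$. Confidence is free down to $\delta=e^{-K}$. Below that level, the error grows in proportion to $\ln(1/\delta)$ until it reaches the deterministic rate $\beta R^2/K^2$.

Several questions are not addressed here. Algorithm 1 takes $\delta$ and $R$ as inputs, and we do not know whether one algorithm can be optimal at all confidence levels simultaneously. For $K\ll\ln\ln T$, the bound (6) is valid, but we do not claim that it is sharp. Finally, our constants are large, and a practical version of the method would need a tighter analysis.
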